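\documentclass[a4paper,conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title{Age of Information at Every Switching Depth: A Constant-Factor Formula and a Threshold for Near-Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When large and small status updates share a wireless channel, a scheduler can keep the small ones fresh by switching away from a large one in mid-transmission. Each such switch leaves a partially delivered update behind. A policy has \emph{switching depth} $k$ if at most $k$ updates are in progress at once, so $k=1$ means no switching. In this paper, we study the weighted average Age of Information (AoI) at every depth. The network is single-hop, with arbitrary known weights, update lengths and link reliabilities. Packet losses are independent, and started updates are never discarded. First, we define a quantity $\Phi_k$ by an explicit recursion and prove that no policy of depth $k$ has AoI below a universal constant times $\Phi_k$. Second, we give a randomized policy of depth $k$ with AoI at most $9\Phi_k$. This determines the optimal AoI, up to a universal constant factor, for every network and every $k$. Third, we show that each network has a threshold depth $k^\circ$, which can be read off the recursion. Below it, the loss relative to unrestricted switching grows at least doubly exponentially in $k^\circ-k$. Above it, depth $k^\circ+\mathrm{poly}(1/\varepsilon)$ suffices to match the AoI of any policy, and hence the unrestricted optimum, within a factor $1+\varepsilon$.
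\end{abstract}

\section{Introduction}

The Age of Information (AoI) of a source is the age of the newest update that its receiver holds~\cite{kaul}. In many monitoring systems, updates that fit in one packet share a channel with updates, such as images, that fill thousands of packets. Zhao, Tripathi and Kadota~\cite{ztk} modeled such a system as a single-hop network with unreliable links. They showed that AoI depends strongly on whether the base station (BS) may \emph{switch} to other sources in the middle of a large update. They analyzed the two extremes: switching freely and never switching.

Practical systems often lie between these extremes, because every interrupted update needs its own reassembly state. Ethernet frame preemption, for example, lets an express frame interrupt a preemptable one and allows no further nesting~\cite{tsn}. We call the number of updates that may be in progress at once the \emph{switching depth}. For a given network, we ask what AoI is achievable at depth $k$, which policy achieves it, and at what depth the restriction stops mattering.

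\emph{The answers depend on more than the spread of the update sizes.} Consider three sources with reliable links, lengths $2\le L_1\le L_2\le L_3$ and weights $1/L_i$. Our results show that the optimal AoI has order $(L_3/L_1)^{1/2}$ at depth one, order
\[
\min\bigl\{(L_3/L_2)^{1/2},\,(L_2/L_1)^{1/4}\bigr\}
\]
at depth two, and order one at depth three. The networks in Table~\ref{tab} have the same smallest and largest update, yet a second level is worth a different amount in each.

\begin{table}[t]
\centering
\caption{Order of the optimal AoI as $r\to\infty$, with weights $1/L_i$.}
\label{tab}
\begin{tabular}{lccc}
\toprule
\textbf{Lengths} & \textbf{Depth 1} & \textbf{Depth 2} & \textbf{Depth 3}\\
\midrule
$(2,\ 2,\ 2r^6)$ & $r^3$ & $1$ & $1$\\
$(2,\ 2r^2,\ 2r^6)$ & $r^3$ & $r^{1/2}$ & $1$\\
$(2,\ 2r^4,\ 2r^6)$ & $r^3$ & $r$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Main Contributions.} We work in the model of~\cite{ztk}: parameters are known, losses are independent, and a started update is never discarded. Weights, lengths and reliabilities are arbitrary, and our constants depend on none of them, nor on $k$ or the number of sources.
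\begin{itemize}
\item We derive a \emph{lower bound for every depth}. It is a constant times an explicit quantity $\Phi_k$, and it holds for all adaptive and randomized policies of depth $k$ (Theorem~\ref{thm:lb}).
\item We develop the \emph{Stack Randomized Policy}, which has depth $k$ and AoI at most $9\Phi_k$ (Theorem~\ref{thm:ub}). It is therefore within a constant factor of the best policy of the same depth, even when that policy is arbitrarily far from the unrestricted optimum. For $k=1$, this gives an optimality guarantee for the no-switching randomized policy of~\cite{ztk} among all no-switching policies.
\item We identify a \emph{threshold depth} $k^\circ$ for each network. Below $k^\circ$, removing a level at least squares the loss, up to a constant factor (Corollary~\ref{cor:thr}).
\item We develop the \emph{Shadow Policy}, which converts any policy into one of depth $k^\circ+\mathrm{poly}(1/\varepsilon)$ and increases its AoI by a factor of at most $1+\varepsilon$ (Theorem~\ref{thm:near}). For fixed $\varepsilon$, the least depth that is $(1+\varepsilon)$-optimal is thus $k^\circ$ up to an additive constant, in every network.
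\end{itemize}

\noindent\textbf{Related Work.} Constant-factor policies for single-packet updates over unreliable links were given in~\cite{kadota}. For multi-packet updates, Zhou and Saad~\cite{zhou} study the Bellman equation and propose a suboptimal policy. Most related to this paper is~\cite{ztk}, which proves a throughput lower bound and a factor-three guarantee for a freely switching randomized policy. It also computes the AoI of no-switching randomized policies, but does not compare them with the best no-switching policy. Index policies without switching are proposed in~\cite{tripathi} for reliable links and in~\cite{mukherjee} for unreliable links. Neither comes with an approximation guarantee.

The two extremes also appear in data broadcast over a reliable channel. Kenyon and Schabanel~\cite{ks} obtain a constant-factor approximation without preemption, using a lower bound that accounts for blocking by long messages. Our case $k=1$ is analogous. Schabanel~\cite{schabanel} treats unrestricted preemption. In queueing, Scully and Harchol-Balter~\cite{scully} study mean response time with a limited number of priority levels. We are not aware of published work that characterizes the optimal AoI at intermediate depths.

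We borrow two tools: the Vitali covering argument, and the random $\alpha$-point rounding of preemptive schedules~\cite{cmns}. The repeated square roots in our recursion resemble those in batched bandits~\cite{batched}.

The paper proceeds as follows. Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:lb} defines $\Phi_k$ and gives the lower bound. Sec.~\ref{sec:stack} gives the matching policy and the threshold, and Sec.~\ref{sec:shadow} gives the near-optimal policy. Complete proofs are in the appendices.

\section{Network Model}\label{sec:model}

A BS collects updates from $N$ sources in slots $t=1,2,\ldots$. Source $i$ has weight $\alpha_i>0$, update length $L_i\ge1$ packets, and link reliability $p_i\in(0,1]$.

\noindent\textbf{Update Transmission Process.} The BS schedules at most one source per slot. A scheduled source $i$ delivers one packet with probability $p_i$, independently of the past, and the BS then learns the outcome. A source keeps refreshing its update until the first packet gets through. After that, it keeps the update until all $L_i$ packets are delivered. An update \emph{starts} in the slot $a$ of its first delivered packet and \emph{ends} in the slot $b$ of its last. It is \emph{open} in slots $a+1,\ldots,b$.

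\noindent\textbf{Age of Information.} Let $a$ be the start of the latest update of source $i$ that ended before slot $t$. The AoI is $h_i(t)=t-a+1$, and $h_i(t)=t$ if there is no such update. Policies are non-anticipative and may be randomized. The cost of a policy $\pi$ is
\begin{equation}
J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i=1}^N\alpha_i\E[h_i(t)].
\end{equation}
This is the objective of~\cite{ztk} without its factor $1/N$.

\noindent\textbf{Switching Depth.} A policy has depth $k\ge1$ if it schedules a source without an open update only when fewer than $k$ updates are open. Let $\Pi_k$ be the class of such policies. Then $\Pi_1$ is the class of no-switching policies, and $\Pi_N$ contains all policies. We write $J_k^*=\inf_{\pi\in\Pi_k}J(\pi)$ and $J^*=J_N^*$.

\noindent\textbf{Sizes and Shares.} The \emph{size} $s_i=L_i/p_i$ is the mean number of transmissions per update. As in the square-root allocations of~\cite{kadota,ztk}, let
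\begin{equation}
\Lambda=\Bigl(\sum_i\sqrt{\alpha_is_i}\Bigr)^2,\quad
\mu_i=\sqrt{\frac{\alpha_is_i}{\Lambda}},\quad
\tau_i=\frac{s_i}{\mu_i}.
\end{equation}
Here $\mu_i$ is the ideal channel share of source $i$ and $\tau_i$ is its ideal period. Note that $\sum_i\mu_i=1$, $\alpha_i\tau_i=\mu_i\Lambda$ and $\tau_i\ge s_i\ge1$.

\section{Lower Bound}\label{sec:lb}

We first define $\Phi_k$. We then bound the cost of an interval on a single sample path, and finally take expectations.

\noindent\textbf{Target Periods and Blocking Cost.} Set $\theta_{0,i}=\infty$, and define recursively
\begin{align}
B_f(y)&=\sum_i\alpha_i\min\{y,\theta_{f,i}\},&&f\ge0,\label{eq:B}\\
\theta_{f,i}&=\tau_i\sqrt{1+\I_{L_i\ge2}\,B_{f-1}(s_i)/\Lambda},&&f\ge1.\label{eq:theta}
\end{align}
The quantity of interest is
\begin{equation}
\Phi_k=B_k(\infty)=\sum_i\alpha_i\theta_{k,i}.
\end{equation}
With sorting and prefix sums, it takes $O(kN\log N)$ arithmetic operations and square roots to compute.

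\begin{remark}
Read $B_f(y)$ as the cost per slot during $y$ slots in which only $f$ more updates may be opened. Each source either waits out the interval or is served about once every $\theta_{f,i}$ slots. For $L_i\ge2$, equation~\eqref{eq:theta} is equivalent to
\begin{equation}\label{eq:balance}
\alpha_i\theta_{f,i}^2=s_i\bigl(\Lambda+B_{f-1}(s_i)\bigr).
\end{equation}
It balances the age of source $i$ against two costs of an update: the airtime that it uses, and the level that it occupies.
\end{remark}

We also need the recursion without the airtime term. Let $\tilde B_0=B_0$ and
\begin{equation}
\tilde B_f(y)=\sum_{i:L_i\ge2}\min\Bigl\{\alpha_iy,\sqrt{\alpha_is_i\tilde B_{f-1}(s_i)}\Bigr\}.
\end{equation}

\noindent\textbf{Long Updates and Windows.} For $L_i\ge2$, let $X_{i,j}$ be the number of transmissions that the $j$th update of source $i$ needs after its first packet is delivered. These variables are independent and may be drawn in advance. The update is \emph{long} if $X_{i,j}\ge s_i/4$. All single-packet updates count as long. The \emph{proxy age} is $g_i(t)=t-a-\frac12$, where $a$ is the last slot before $t$ in which a long update of source $i$ starts, or $a=0$ if there is none.

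Under a policy in $\Pi_k$, an interval of slots is an \emph{$f$-window} if some $k-f$ updates are each open in all of its slots.

\begin{proposition}\label{prop:window}
On every sample path of a policy in $\Pi_k$, and for $0\le f\le k$, every $f$-window $I$ of $y$ slots satisfies
\begin{equation}
\Gamma(I):=\sum_{t\in I}\sum_i\alpha_ig_i(t)\ \ge\ \frac{y\,\tilde B_f(y)}{288}.
\end{equation}
\end{proposition}
\begin{proof}
A source with few updates in $I$ has a large age. A source with many updates creates many $(f-1)$-windows, and a covering argument selects disjoint ones among them. Balancing the two costs takes the square root of the inductive constant, so the constant does not decay with $f$. The details are in Appendix~\ref{app:window}.
\end{proof}

\begin{theorem}\label{thm:lb}
For every network, every $k\ge1$ and every $\pi\in\Pi_k$,
\begin{equation}
J(\pi)\ge\max\bigl\{\Lambda/2,\ \Phi_k/2308\bigr\}.
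\end{equation}
\end{theorem}
\begin{proof}
The first term is the leading term of the bound in~\cite{ztk}. For the second, we apply Proposition~\ref{prop:window} to the whole horizon, and show that the expected proxy cost is at most eight times the true cost. The details are in Appendix~\ref{app:lb}.
\end{proof}

\section{Randomized Policies}\label{sec:stack}

\subsection{Stack Randomized Policy}

The policy has a depth $k$ and a \emph{throttle} $\eta\in(0,1]$. It keeps the open updates in a stack, with the most recently started on top. Suppose that the stack has height $d$. Let $f=k-d$, and let $y$ be the size of the source on top, with $y=\infty$ if $d=0$. Let $\gamma=1/4$ if $d\ge1$, and $\gamma=\eta/4$ if $d=0$. Source $i$ is \emph{admissible} if $f\ge1$ and $2\theta_{f,i}\le y$. In each slot, the BS does one of the following.
\begin{itemize}
\item It \emph{probes} one admissible source, choosing source $i$ with probability $\gamma/(p_i\theta_{f,i})$. A successful probe starts an update, which is pushed on the stack if $L_i\ge2$.
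\item With the remaining probability, it schedules the source on top, or idles if the stack is empty.
\end{itemize}
Since $\theta_{f,i}\ge\tau_i$, the probing probabilities sum to at most $\gamma$. Since $\theta_{f,i}\ge s_i$, sizes at least halve along the stack, so an admissible source has no open update. The policy belongs to $\Pi_k$.

The stack, together with the numbers of missing packets, is a finite Markov chain. It can reach the empty stack from every state, and the empty stack has a self-loop. It therefore converges to a unique stationary distribution. In the stationary process, let $F_i^{(n)}$ be the least $y$ such that slots $1,\ldots,y$ contain $n$ entire updates of source $i$. Let $z_i$ be the number of slots since the start of the currently open update of source $i$, or zero if there is none.

\begin{proposition}\label{prop:stack}
There are numbers $w_i\ge0$ with $\sum_i\alpha_iw_i\le\eta\Phi_k/2$ such that, for all $i$ and $n\ge1$,
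\begin{equation}
\E[F_i^{(n)}]\le\frac{16n}{3}\Bigl(\frac{\theta_{k,i}}{\eta}+w_i\Bigr),\qquad \E[z_i]\le\frac{8s_i}{3}.
\end{equation}
\end{proposition}
\begin{proof}
The term $w_i$ is the delay caused by updates already on the stack. By~\eqref{eq:balance}, the expected blocking cost falls by a factor of at least three from each stack position to the next. The details are in Appendix~\ref{app:stack}.
\end{proof}

\begin{theorem}\label{thm:ub}
For every network and every $k\ge1$, the Stack Randomized Policy $S_k$ with $\eta=1$ satisfies
\begin{equation}
\Phi_k/2308\ \le\ J_k^*\ \le\ J(S_k)\ \le\ 9\Phi_k.
\end{equation}
\end{theorem}
\begin{proof}
The age $h_i(t)$ is at most one plus the number of $u\le t$ for which slots $u,\ldots,t-1$ contain no entire update of source $i$. For a fixed $u$, the number of such $t$ is the time from $u$ until one entire update has been delivered. Its mean converges to $\E[F_i^{(1)}]$ as $u\to\infty$. Hence
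\[
J(S_k)\le\sum_i\alpha_i\bigl(1+\E[F_i^{(1)}]\bigr)\le\Phi_k+\tfrac{16}{3}\cdot\tfrac32\Phi_k=9\Phi_k .
\]
The lower bound is Theorem~\ref{thm:lb}.
\end{proof}

\subsection{No-Switching Policies}

For $k=1$, the policy selects sources with fixed probabilities until an update starts, and then completes that update. It is thus a No-Switching Randomized Policy (NSRP) in the sense of~\cite{ztk}, and Theorem~\ref{thm:ub} gives the following.

\begin{corollary}
The optimal NSRP is within a universal constant factor of the best no-switching policy. Up to universal constant factors, both have cost
\begin{equation}
\Phi_1=\sum_i\sqrt{\alpha_is_i\Bigl(\Lambda+\I_{L_i\ge2}\,s_i\textstyle\sum_j\alpha_j\Bigr)} .
\end{equation}
\end{corollary}

\subsection{Comparison of Switching Depths}

Let $\rho_k=J_k^*/J^*$ be the loss at depth $k$, and let $P_k=\Phi_k/\Lambda\ge1$. The \emph{threshold depth} of the network is
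\begin{equation}
k^\circ=\min\{k\ge1:\ P_k\le2\}.
\end{equation}

\begin{corollary}\label{cor:thr}
Let $c_0=1/(18\cdot2308)$. In every network:
\begin{enumerate}
\item[(i)] $P_{k+1}\le\sqrt{1+P_k}$, and $k^\circ$ is finite.
\item[(ii)] $c_0P_k\le\rho_k\le18P_k$. Hence $\rho_{k+1}=O(\sqrt{\rho_k})$.
\item[(iii)] $\rho_k\ge c_0\,2^{2^{k^\circ-k-2}}$ for $1\le k<k^\circ$.
\item[(iv)] $k^\circ\le\min\{q,\ 2+\log_2\log_2(1+R)\}$, where $q$ is the number of distinct sizes and $R=\max_is_i/\min_is_i$.
\end{enumerate}
\end{corollary}
\begin{proof}
These follow from the recursion and Theorem~\ref{thm:ub}. Appendix~\ref{app:thr} gives the details, and also shows that $k^\circ$ is unbounded over all networks.
\end{proof}

\section{Shadow Policy}\label{sec:shadow}

At depth $k^\circ$ the loss is bounded by a constant. We now remove that constant. Since $\Lambda$ determines $J^*$ only up to a constant factor, we compare directly with an arbitrary policy $\pi$, whose structure is unknown.

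Fix an integer $m\ge2$, and let
\[
M=m+2,\quad \delta=m^{-20},\quad D=m^{35},\quad \eta=m^{-2}.
\]
Source $i$ is \emph{heavy} if $\mu_i>\delta$, and \emph{light} otherwise. The BS maintains three virtual components. They make \emph{attempts}, which succeed with probability $p_i$. Some attempts are real transmissions, and the rest are decided by private coins.

\noindent\textbf{Shadow.} The shadow runs $\pi$ with occasional pauses. Draw a phase $\varphi$ uniformly from $\{1,\ldots,m\}$. Before the $n$th step of $\pi$, if $n\equiv\varphi\pmod m$, the shadow pauses for a \emph{spare slot} and then a \emph{guard slot}. Its attempts for heavy sources are real. Its attempts for light sources use private coins.

\noindent\textbf{Queue.} For each shadow update of a light source $i$, draw an independent index $U$ uniformly from $\{1,\ldots,L_i\}$. When the shadow delivers the $U$th packet of that update, a \emph{job} of source $i$ is released. The job is present from the next slot until it has had $L_i$ successful attempts. The job and its source have \emph{class} $\lceil\log_2s_i\rceil$.

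The queue may use every slot that is neither a guard slot nor used for a heavy source. In such a slot it makes one attempt for the earliest job of the lowest class present. A job is \emph{active} from its first attempt until it ends. It is \emph{suppressed} if at least $D$ other jobs are active at its first attempt.

\noindent\textbf{Guard.} In the guard slots, the BS runs the Stack Randomized Policy of depth $k^\circ+1$ and throttle $\eta$, started from its stationary distribution. We call its updates guard jobs.

\noindent\textbf{Real Transmissions.} Consider an attempt for a light source $i$, made by the guard or by an unsuppressed queue job. It is a real transmission if source $i$ has a real open update, or if it is an attempt for the first packet of a job. All other attempts of the queue and the guard use private coins.

The queue repeats each light update of $\pi$ in compact form, with a delay that is usually small relative to $\tau_i$. The guard limits the age when a job is late or suppressed.

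\begin{theorem}\label{thm:near}
There is a universal constant $C$ with the following property. For every network, every policy $\pi$ and every $\varepsilon\in(0,1]$, the Shadow Policy with a suitable $m$ has depth at most $k^\circ+C\varepsilon^{-35}$ and cost at most $(1+\varepsilon)J(\pi)$. Consequently,
\begin{equation}
J_k^*\le(1+\varepsilon)J^*\quad\text{for all }k\ge k^\circ+C\varepsilon^{-35}.
\end{equation}
\end{theorem}
\begin{proof}
The random index $U$ makes the released work an unbiased estimate of the airtime that $\pi$ gives to light sources. Its fluctuations are summable over all classes, so only a small part of the work is late or suppressed, however many classes there are. Given the phase, the guard is independent of these failures, which lets us bound their cost by a product of expectations. The details are in Appendices~\ref{app:near} and~\ref{app:bad}.
\end{proof}

\begin{remark}
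By Corollary~\ref{cor:thr}(iii) and Theorem~\ref{thm:near}, the least $k$ with $J_k^*\le(1+\varepsilon)J^*$ lies between $k^\circ-O(1)$ and $k^\circ+O(\varepsilon^{-35})$. Theorem~\ref{thm:near} converts a given policy and does not compute an optimal one. We have not optimized the constants or the exponent.
\end{remark}

\section{Conclusion}

We studied AoI minimization over unreliable links when at most $k$ updates may be in progress and started updates are not discarded. One recursion determines the optimal cost at every depth up to a universal constant, and supplies the parameters of a policy that achieves this bound. The same recursion locates, up to an additive constant for fixed $\varepsilon$, the depth at which the unrestricted optimum can be matched within a factor $1+\varepsilon$. Open questions include the right dependence on $\varepsilon$, and the corresponding formula when partial updates may be discarded.

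\onecolumn
\appendices

\section{Proof of Proposition~\ref{prop:window}}\label{app:window}

Suppose that at most $n$ long updates of source $i$ start in an interval $I$ of $y$ slots. Cut $I$ after each such start. This gives at most $n+1$ pieces. Along each piece, $g_i$ is at least $\frac12,\frac32,\ldots$, so its sum is at least half the squared length of the piece. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:pieces}
\sum_{t\in I}g_i(t)\ge\frac{y^2}{2(n+1)}.
\end{equation}

Let $\kappa=1/288$. We use induction on $f$. No update starts in a $0$-window, so~\eqref{eq:pieces} gives $\Gamma(I)\ge y\tilde B_0(y)/2$ there.

Now let $I$ be an $f$-window with $f\ge1$. All sums over $i$ below are over sources with $L_i\ge2$. Let $n_i$ be the number of long updates of source $i$ that both start and end in $I$. At most $n_i+1$ long updates of source $i$ start in $I$, so
\begin{equation}\label{eq:few}
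\Gamma(I)\ge\sum_i\frac{\alpha_iy^2}{2(n_i+2)}.
\end{equation}

For a second bound, put $y_i=\lceil s_i/4\rceil$. Take one of the $n_i$ updates, with start $a$ and end $b$. Its source is scheduled in at least $y_i$ slots of $(a,b]$. For each such slot $t$, choose an interval $I_t\subseteq(a,b]$ of $y_i$ slots that contains $t$. The update starts inside $I$, so it is not one of the $k-f$ updates that are open throughout $I$. Hence $I_t$ is an $(f-1)$-window. The slots $t$ obtained from different updates are distinct, because one source is scheduled per slot.

Go through all the intervals $I_t$ in order of decreasing length, and keep each one that is disjoint from those already kept. Every $I_t$ meets a kept interval $K$ with $|K|\ge|I_t|$. Assign $t$ to such a $K$. The slots assigned to $K$ lie within distance $|K|$ of it, so there are at most $3|K|$ of them. Since $\tilde B_{f-1}$ is nondecreasing and the kept intervals are disjoint, the induction hypothesis gives
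\[
\sum_in_iy_i\tilde B_{f-1}(y_i)\le3\sum_K|K|\,\tilde B_{f-1}(|K|)\le\frac3\kappa\sum_K\Gamma(K)\le\frac3\kappa\,\Gamma(I).
\]
The function $\tilde B_{f-1}$ is also concave and vanishes at zero. Thus $y_i\tilde B_{f-1}(y_i)\ge s_i\tilde B_{f-1}(s_i)/16$. Adding the resulting bound to~\eqref{eq:few} yields
\[
2\Gamma(I)\ge\sum_i\left[\frac{\alpha_iy^2}{2(n_i+2)}+\frac{\kappa}{48}\,n_is_i\tilde B_{f-1}(s_i)\right].
\]
If $n_i=0$, the bracket equals $\alpha_iy^2/4\ge2\kappa y\cdot\alpha_iy$. If $n_i\ge1$, then $n_i+2\le3n_i$, and the AM--GM inequality shows that the bracket is at least
\[
2y\sqrt{\kappa/288}\,\sqrt{\alpha_is_i\tilde B_{f-1}(s_i)}=2\kappa y\sqrt{\alpha_is_i\tilde B_{f-1}(s_i)}.
\]
Summing over $i$ gives $\Gamma(I)\ge\kappa y\tilde B_f(y)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

Fix $T$ and a source $i$. Let $a_j$ be the start of its $j$th update, with $a_0=0$, and with $a_j=\infty$ if that update never starts. Let $G_j=\min\{a_j,T\}-\min\{a_{j-1},T\}$. For $a_{j-1}<t\le a_j$ we have $h_i(t)\ge t-a_{j-1}$, so
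\begin{equation}\label{eq:gaps}
\sum_{t\le T}h_i(t)\ge\frac12\sum_jG_j^2.
\end{equation}

\noindent\textbf{Step 1: The throughput bound.} Let $n_i$ be the number of starts of source $i$ by slot $T$, and let $u_i$ be its expected number of transmissions by slot $T$. Then $\sum_iu_i\le T$ and $\E[n_i]\le1+u_i/s_i$. The $G_j$ sum to $T$, and at most $n_i+1$ of them are nonzero. By~\eqref{eq:gaps} and the Jensen and Cauchy--Schwarz inequalities,
\[
\frac1T\sum_{t\le T}\sum_i\alpha_i\E[h_i(t)]\ge\frac T2\sum_i\frac{\alpha_is_i}{u_i+2s_i}\ge\frac{T\Lambda}{2(T+2\sum_is_i)}.
\]
Hence $J(\pi)\ge\Lambda/2$.

\noindent\textbf{Step 2: Proxy age and true age.} Each update is long with probability at least $1/2$. Indeed, if $L_i\ge2$, then $X_{i,j}<s_i/4$ requires $L_i-1$ successes in $\lfloor s_i/4\rfloor$ transmissions. By Markov's inequality, this has probability at most $L_i/(4(L_i-1))\le1/2$.

Let $\nu_j\ge1$ be the least integer such that update $j+\nu_j-1$ is long. It is geometric with parameter at least $1/2$, so $\E[\nu_j(\nu_j+1)]\le8$. The gap $G_j$ is determined by the history up to slot $\min\{a_j,T\}$, which does not involve $X_{i,j},X_{i,j+1},\ldots$. So $\nu_j$ is independent of $G_j$.

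Split the indices $j\ge1$ into consecutive runs, ending a run at each long update. Within a run the $\nu_j$ are distinct, and $\sum_{\nu\ge1}1/(\nu(\nu+1))=1$. The Cauchy--Schwarz inequality therefore gives
\[
\sum_{t\le T}g_i(t)=\frac12\sum_{\text{runs}}\Bigl(\sum_{j\in\text{run}}G_j\Bigr)^2\le\frac12\sum_j\nu_j(\nu_j+1)G_j^2 .
\]
With~\eqref{eq:gaps}, we obtain $\E[\sum_{t\le T}g_i(t)]\le8\,\E[\sum_{t\le T}h_i(t)]$. The interval $[1,T]$ is a $k$-window, so Proposition~\ref{prop:window} implies $J(\pi)\ge\tilde B_k(\infty)/2304$.

\noindent\textbf{Step 3: Comparing the recursions.} We claim that $B_f\le\tilde B_f+2\Lambda$. This holds for $f=0$. Assume that it holds for $f-1$. If $L_i=1$, then $\alpha_i\theta_{f,i}=\mu_i\Lambda$. If $L_i\ge2$, then~\eqref{eq:balance} gives
\[
\alpha_i\theta_{f,i}\le\sqrt{\alpha_is_i\bigl(3\Lambda+\tilde B_{f-1}(s_i)\bigr)}\le2\mu_i\Lambda+\sqrt{\alpha_is_i\tilde B_{f-1}(s_i)}.
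\]
Substituting into~\eqref{eq:B} proves the claim. Thus $\Phi_k\le\tilde B_k(\infty)+2\Lambda\le(2304+4)J(\pi)$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:stack}}\label{app:stack}

\noindent\textbf{Step 1: Drift of the remaining work.} The \emph{work} of an open update of source $j$ is its number of missing packets divided by $p_j$. It is at most $s_j$, and one transmission lowers it by one in expectation. Let $q_i$ be the current probing probabilities. Then
\[
\sum_iq_iL_i\le\gamma\sum_is_i/\tau_i\le1/4 .
\]
So a slot adds expected new work $\sum_iq_i(L_i-1)\le1/4$. If the stack is nonempty, the expected change in total work is
\begin{equation}\label{eq:drift}
-\Bigl(1-\sum_iq_i\Bigr)+\sum_iq_i(L_i-1)\le-\frac34.
\end{equation}
We use optional stopping for nonnegative processes with such drifts. In each use, the stopping time is first truncated, and the truncation is then removed by monotone convergence.

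Apply~\eqref{eq:drift} to the work of one update together with all updates above it. This has two consequences.
\begin{itemize}
\item[(a)] A newly started update of source $j$ is open for at most $4s_j/3$ slots in expectation.
\item[(b)] From any state, an open update of source $i$ stays open for at most $8s_i/3$ slots in expectation. Indeed, sizes at least halve along the stack, so the initial work is at most $2s_i$.
\end{itemize}
In stationarity, $\Prob(z_i\ge y)$ is the probability that one update of source $i$ is open in $y$ given consecutive slots. Summing over $y\ge1$ and reading these slots forward in time, (b) gives $\E[z_i]\le8s_i/3$.

\noindent\textbf{Step 2: The blocking cost decays along the stack.} Let $j_1,\ldots,j_d$ be the sources on the stationary stack, from bottom to top. Put $Z_0=\Phi_k$, $Z_c=B_{k-c}(s_{j_c})$ for $1\le c\le d$, and $Z_c=0$ for $c>d$. Fix $c<k$, let $f=k-c$, and let $\gamma_c$ be the value of $\gamma$ at height $c$.

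Only sources with $L_j\ge2$ enter the stack. The probability that source $j$ occupies position $c+1$ equals the rate at which it enters that position times its mean stay there. By (a), this is at most
\[
\Prob(d=c,\ j\text{ admissible})\cdot\frac{\gamma_c}{\theta_{f,j}}\cdot\frac{4s_j}{3}.
\]
By~\eqref{eq:balance}, $s_jB_{f-1}(s_j)/\theta_{f,j}\le\alpha_j\theta_{f,j}$. When $d=c$, the sum of $\alpha_j\theta_{f,j}$ over admissible $j$ is at most $Z_c$, by~\eqref{eq:B}. Hence $\E[Z_{c+1}]\le\frac43\gamma_c\E[Z_c]$, and so $\E[Z_c]\le\eta3^{-c}\Phi_k$ for $c\ge1$. Define
\[
w_i=\E\Bigl[\sum_{c=1}^d\min\{s_{j_c},\theta_{k-c,i}\}\Bigr].
\]
Then $\sum_i\alpha_iw_i=\sum_{c\ge1}\E[Z_c]\le\eta\Phi_k/2$.

\noindent\textbf{Step 3: Time to deliver $n$ updates.} Fix a source $i$ and condition on the state in slot $1$. Call the updates open in that slot \emph{old}. A \emph{base slot} is one in which all open updates are old. Let $\sigma$ be the $n$th base slot in which an update of source $i$ starts. We bound the expected number of base slots up to $\sigma$ at each height $c\in\{0,\ldots,d\}$.
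\begin{itemize}
\item At height $0$, each base slot starts an update of source $i$ with probability $\eta/(4\theta_{k,i})$. The expected number is at most $4n\theta_{k,i}/\eta$.
\item At a height $c\ge1$ where $i$ is admissible, the same argument gives $4n\theta_{k-c,i}$. Here $\theta_{k-c,i}\le s_{j_c}$.
\item At a height $c\ge1$ where $i$ is not admissible, each base slot schedules $j_c$ with probability at least $3/4$. The expected number is at most $4s_{j_c}/3$. Here $s_{j_c}<2\theta_{k-c,i}$.
\end{itemize}
In the last two cases, the bound is at most $4n\min\{s_{j_c},\theta_{k-c,i}\}$.

Let $\sigma'$ be the first base slot after $\sigma$. All $n$ updates have ended before $\sigma'$, so $F_i^{(n)}\le\sigma'-1$. The work of the updates that are not old starts at zero. Its drift is at most $1/4$ in base slots, and at most $-3/4$ in other slots. So before $\sigma'$, the expected number of other slots is at most one third of the expected number of base slots. Therefore
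\[
\E[F_i^{(n)}\mid\text{state}]\le\frac43\cdot4n\Bigl(\frac{\theta_{k,i}}\eta+\sum_{c=1}^d\min\{s_{j_c},\theta_{k-c,i}\}\Bigr).
\]
Averaging over the state completes the proof. \hfill$\square$

\section{Proof of Corollary~\ref{cor:thr}}\label{app:thr}

(i) Since $B_k(s_i)\le\Phi_k$, equation~\eqref{eq:theta} gives
\begin{equation}\label{eq:root}
\theta_{k+1,i}\le\tau_i\sqrt{1+P_k}.
\end{equation}
Multiply by $\alpha_i$ and sum to get $P_{k+1}\le\sqrt{1+P_k}$. The iterates of $x\mapsto\sqrt{1+x}$ converge to $(1+\sqrt5)/2<2$. So $k^\circ$ is finite, and $P_k\le2$ for all $k\ge k^\circ$.

(ii) Theorems~\ref{thm:lb} and~\ref{thm:ub} give $\Lambda/2\le J^*\le J^*_{k^\circ}\le18\Lambda$. Combine this with Theorem~\ref{thm:ub} at depth $k$. The last claim follows from $P_{k+1}\le\sqrt{2P_k}$.

(iii) If $k^\circ\ge2$, then $P_{k^\circ-1}>2$. By (i), $P_{k-1}\ge P_k^2-1$. Thus $P_{k^\circ-2}>3$ if $k^\circ\ge3$, and $P_{k-1}-1\ge(P_k-1)^2$ for every $k\ge2$. It follows that $P_k\ge2^{2^{k^\circ-k-2}}$ for $1\le k<k^\circ$. Now use (ii).

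(iv) We have $B_0(s_i)\le R\sum_j\alpha_js_j\le R\Lambda$, so $P_1\le\sqrt{1+R}$. If $k^\circ\ge2$, the proof of (iii) gives $2^{2^{k^\circ-3}}\le\sqrt{1+R}$, which is the bound in terms of $R$. That bound is trivial if $k^\circ=1$.

Next, let $\sigma_1<\cdots<\sigma_q$ be the distinct sizes, and let $\sigma_{q+1}=\infty$. We show that $B_f(\sigma_{f+1})\le2\Lambda$ for $0\le f\le q$. A source with $s_i\ge\sigma_{f+1}$ contributes at most $\alpha_is_i\le\mu_i\Lambda$. A source with $s_i\le\sigma_f$ contributes at most $\alpha_i\theta_{f,i}\le\sqrt3\,\mu_i\Lambda$, by induction. The case $f=q$ gives $k^\circ\le q$. \hfill$\square$

To see that $k^\circ$ is unbounded, take reliable sources $j=0,\ldots,n$ with $L_j=2r^j$ and $\alpha_j=\mu^2/L_j$, where $\mu=1/(n+1)$. Then $\Lambda=1$ and $B_0(s_1)\ge\mu^2r$. Put $s_{n+1}=\infty$. Keeping only source $f$ in~\eqref{eq:B} gives, by induction,
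\[
B_f(s_{f+1})\ge\min\bigl\{\mu^2r,\ \mu\sqrt{B_{f-1}(s_f)}\bigr\}\ge\mu^2r^{2^{-f}} .
\]
For $r=(3/\mu^2)^{2^n}$ we get $P_n\ge3$, so $k^\circ>n$.

\section{Proof of Theorem~\ref{thm:near}}\label{app:near}

Scale the weights so that $\Lambda=1$. Then $\alpha_i\tau_i=\mu_i$, $\alpha_is_i=\mu_i^2$ and $J(\pi)\ge1/2$. We may assume that $J(\pi)$ is finite. Note that $M\le2m$.

Every attempt has a fresh Bernoulli outcome, and the choice between the channel and a private coin is made before that outcome is seen. So the three components have the same joint law as if all outcomes were private coins. In particular:
\begin{itemize}
\item the steps of the shadow form a run of $\pi$ that is independent of $\varphi$;
\item the number of attempts that a queue job needs, which we now call its \emph{work}, can be drawn in advance, independently of the shadow, the indices $U$ and the other jobs;
\item given $\varphi$, the guard is stationary and independent of the shadow and the queue.
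\end{itemize}
For the analysis, we extend the guard to a two-sided stationary process.

\noindent\textbf{Step 1: Cost of the shadow.} Let $\hat h_i(t)$ be the age defined by the shadow's updates, measured in real slots, and let $\hat J$ be the corresponding cost. Let $t_n$ be the slot of step $n$ of $\pi$, with $t_0=0$. Let $h$ be the age of source $i$ at step $n$ in the run of $\pi$.

For $t_{n-1}<t\le t_n$, we have $\hat h_i(t)\le t_n-t_{n-h}$. This quantity is at most $3h$, and its mean over $\varphi$ is $(1+2/m)h$. The number of such slots $t$ is three with probability $1/m$, and one otherwise. So these slots contribute at most $(1+8/m)h$ in expectation. Since $t_T\ge T$,
\begin{equation}\label{eq:shadow}
\hat J\le(1+8/m)J(\pi).
\end{equation}
For heavy sources, the real age equals $\hat h_i(t)$.

\noindent\textbf{Step 2: Real updates and depth.} Consider a guard job or an unsuppressed queue job of a light source. Suppose that its first success is in slot $a\ge1$ and its last is in slot $b$. The success in slot $a$ is real. It delivers a packet of a real update, which either starts in slot $a$ or was already open. All attempts of the job are real while that update is open. Hence
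\begin{equation}\label{eq:cover}
\text{the real update served in slot $a$ ends no later than slot $b$.}
\end{equation}
In particular, a real open update of a light source was started by a job that has not yet ended.

At most $D$ unsuppressed queue jobs are active at once, because the one that became active last found at most $D-1$ others active. The guard has at most $k^\circ+1$ jobs open or being probed. There are at most $1/\delta$ heavy sources. So the Shadow Policy has depth at most
\begin{equation}\label{eq:depth}
k^\circ+1+m^{20}+m^{35}.
\end{equation}

\noindent\textbf{Step 3: Bad jobs are rare.} Let $\lambda=m^{18}$. For a light source $i$ of class $\ell$, let $\Delta_i=12M\lambda2^\ell\le24M\lambda s_i$. A queue job of source $i$ is \emph{late} if it has not ended within $\Delta_i$ slots after its release. It is \emph{bad} if it is late or suppressed. Below, $O(1)$ denotes a term that does not depend on $T$.

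\begin{lemma}\label{lem:bad}
The expected sum of the sizes $s_i$ of the bad jobs released by slot $T$ is at most $241m^{-8}T+O(1)$.
\end{lemma}
The proof is in Appendix~\ref{app:bad}.

For a light source $i$, call slot $t$ \emph{covered} if some shadow update of source $i$ ended before slot $t-\Delta_i$, and the job of the latest such update is not bad. Otherwise call $t$ \emph{exposed}. This depends only on the shadow and the queue. Let $x_i(T)$ be the expected number of exposed slots up to $T$, and let $K=m^4$.

Apart from $O(1)$ initial slots, an exposed slot $t$ is of one of two kinds. Either $\hat h_i(t-\Delta_i)>K\tau_i$, or $t-\Delta_i$ is among the $K\tau_i$ slots that follow the start of a shadow update with a bad job. The first kind occurs at most $\sum_{t\le T}\hat h_i(t)/(K\tau_i)$ times. The second occurs at most $K\tau_i$ times per bad job. Multiply by $\mu_i$, and use $\mu_i/\tau_i=\alpha_i$ and $\mu_i\tau_i=s_i$. Lemma~\ref{lem:bad} then gives
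\begin{equation}\label{eq:exposed}
\limsup_{T\to\infty}\frac1T\sum_{i\text{ light}}\mu_ix_i(T)\le\frac{\hat J}{K}+241Km^{-8}=\frac{\hat J+241}{m^4}.
\end{equation}

\noindent\textbf{Step 4: Age in covered slots.} Let $t$ be covered. Let the relevant shadow update start in slot $a$ and end in slot $b<t-\Delta_i$. Its job is released in $[a,b]$. So the job has its first success in some slot $a'>a$, and it ends before $t$. By~\eqref{eq:cover}, the real update served in slot $a'$ ends before $t$.

That real update either starts in slot $a'$, or was started by another job that has not yet ended. At most one queue job per class is active, so any such other job belongs to the guard. Let $z$ be the value of the guard's variable $z_i$ at the first guard slot after $a'$. Guard slots are $M$ apart, so in both cases the real update starts no earlier than $a'-Mz$. Hence
\[
h_i(t)\le\hat h_i(t-\Delta_i)+\Delta_i+Mz.
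\]
Given $\varphi$, the shadow and the queue, the slot $a'$ is fixed and $\E[z]\le8s_i/3$ by Proposition~\ref{prop:stack}. Light sources satisfy $\alpha_is_i\le\delta\mu_i$. So the last two terms add at most
\begin{equation}\label{eq:covered}
\sum_{i\text{ light}}\alpha_i\Bigl(\Delta_i+\frac83Ms_i\Bigr)\le27M\lambda\delta\le\frac{54}{m}
\end{equation}
to the cost.

\noindent\textbf{Step 5: Age in exposed slots.} Let $F^-_i(t)$ be the least $y$ such that the last $y$ guard slots before $t$ contain two entire guard jobs of source $i$. We claim that $h_i(t)\le2MF_i^-(t)$.

If these guard slots reach back before slot $1$, then $h_i(t)\le t\le MF_i^-(t)$. Otherwise, apply~\eqref{eq:cover} to both jobs. The real update served at the start of the first job ends before the second job starts. So the real update served at the start of the second job is a later one. It starts after the first job starts, and it ends before $t$. Thus $h_i(t)\le MF_i^-(t)+1$, and the claim follows.

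By stationarity, $F_i^-(t)$ has the law of $F_i^{(2)}$, also conditionally on $\varphi$, the shadow and the queue. By~\eqref{eq:root}, $\theta_{k^\circ+1,i}\le2\tau_i$ and $\Phi_{k^\circ+1}\le2$. Proposition~\ref{prop:stack} therefore gives
\[
\E[h_i(t)\,\I_{t\text{ exposed}}]\le\Prob(t\text{ exposed})\cdot\frac{64M}{3}\Bigl(\frac{2\tau_i}{\eta}+w_i\Bigr),\qquad\sum_i\alpha_iw_i\le\eta.
\]
By~\eqref{eq:exposed}, exposed slots add at most
\begin{equation}\label{eq:expcost}
\frac{43M}{\eta}\cdot\frac{\hat J+241}{m^4}+22M\eta\le\frac{86(\hat J+241)+44}{m}
\end{equation}
to the cost.

\noindent\textbf{Step 6: Conclusion.} The cost of the Shadow Policy is at most $\hat J$ plus the terms in~\eqref{eq:covered} and~\eqref{eq:expcost}. By~\eqref{eq:shadow} and $J(\pi)\ge1/2$, it is at most $(1+C'/m)J(\pi)$ for a universal constant $C'\ge2$. Take $m=\lceil C'/\varepsilon\rceil$ and use~\eqref{eq:depth}. The depth bound does not depend on $\pi$, so taking the infimum over $\pi$ gives the bound on $J_k^*$. \hfill$\square$

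\section{Proof of Lemma~\ref{lem:bad}}\label{app:bad}

Modify the system so that the shadow idles after slot $T$. This does not affect whether a job released by slot $T-\max_i\Delta_i$ is bad. At most $\max_i\Delta_i$ jobs are released after that slot and by slot $T$, so the change is $O(1)$. In the modified system, all jobs end almost surely.

Each packet that the shadow delivers for a light source $i$ releases a job with probability $1/L_i$, given the path of the shadow. So each shadow attempt releases expected size $p_is_i/L_i=1$, and
\begin{equation}\label{eq:total}
\E\Bigl[\sum_{\text{jobs}}s_i\Bigr]\le T.
\end{equation}

\noindent\textbf{Step 1: Fluctuations of the released work.} For each level $\ell=0,1,\ldots$, up to the largest class, split time into consecutive \emph{frames} of $W_\ell=\lambda2^\ell$ slots. Fix a level-$\ell$ frame $Q$. Let $\mathcal V_Q$ be the set of its slots in which the shadow schedules a light source of class at most $\ell$. For such a slot $t$, let $i(t)$ be the source and $d(t)\in\{0,1\}$ the outcome. Let $X_Q$ be the total work of the jobs of class at most $\ell$ released in $Q$.

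Condition on the path of the shadow. A shadow update of source $i$ with $n$ packets delivered in $Q$ releases its job in $Q$ with probability $n/L_i$, independently of the other updates. The work of that job is negative binomial, with mean $s_i$ and second moment at most $2s_i^2$. So $X_Q$ has conditional mean
\[
S_Q=\sum_{t\in\mathcal V_Q}d(t)/p_{i(t)}
\]
and conditional variance at most $2\sum_{t\in\mathcal V_Q}d(t)s_{i(t)}/p_{i(t)}$.

Also, $S_Q-|\mathcal V_Q|$ is a sum of martingale differences with conditional variances at most $1/p_{i(t)}\le s_{i(t)}$. The two errors are orthogonal, and hence
\[
\E\bigl[(X_Q-|\mathcal V_Q|)^2\bigr]\le3\,\E\Bigl[\sum_{t\in\mathcal V_Q}s_{i(t)}\Bigr].
\]
Define the \emph{excess} $\xi_Q=(X_Q-|\mathcal V_Q|-W_\ell/(2M))^+$. Since $(x-a)^+\le x^2/(4a)$ for $a>0$, we have $\xi_Q\le M(X_Q-|\mathcal V_Q|)^2/(2W_\ell)$.

Now sum over all frames of all levels. A slot $t$ is counted only at levels with $2^\ell\ge s_{i(t)}$, and the sum of $s_{i(t)}/2^\ell$ over these levels is at most two. Therefore
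\begin{equation}\label{eq:excess}
\E\Bigl[\sum_Q\xi_Q\Bigr]\le\frac{3MT}{\lambda}.
\end{equation}

\noindent\textbf{Step 2: Long busy periods.} A level-$\ell$ \emph{busy period} is a maximal interval $I=[u,v]$ of slots in which a job of class at most $\ell$ is present. Write $W=W_\ell$. Call $I$ \emph{long} if $|I|>12MW$. Let $Y$ be the total length of the long busy periods, summed over all levels.

Let $V$ be the number of slots of $I$ in which the shadow schedules a light source of class at most $\ell$. The queue uses these slots, and it also uses at least $|I|/M-1$ spare slots of $I$. In all of them it serves jobs of class at most $\ell$ that were released in $[u-1,v]$. The level-$\ell$ frames that meet $[u-1,v]$ contain at most $|I|+2W-1$ slots. Summing over these frames,
\[
V+\frac{|I|}{M}-1\le\sum_QX_Q\le(V+2W-1)+\frac{|I|+2W}{2M}+\sum_Q\xi_Q .
\]
If $I$ is long, it follows that $\sum_Q\xi_Q\ge|I|/(2M)-3W\ge|I|/(4M)$.

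At a fixed level, the intervals $[u-1,v]$ of the long busy periods are disjoint and longer than a frame. So each frame meets at most two of them. By~\eqref{eq:excess},
\begin{equation}\label{eq:Y}
\E[Y]\le\frac{24M^2T}{\lambda}.
\end{equation}

\noindent\textbf{Step 3: Work of bad jobs.} A late job of class $\ell$ spends its whole stay in a long level-$\ell$ busy period. The queue makes at most one attempt per slot, so the total work of the late jobs is at most $Y$.

Let $n(t)$ be the number of jobs that are active in slot $t$. A job of source $i$ that is not late is active for at most $\Delta_i\le24M\lambda s_i$ slots. At most one job per class is active at a time, so late jobs contribute at most $Y$ to $\sum_tn(t)$. By~\eqref{eq:total},
\[
\E\Bigl[\sum_tn(t)\Bigr]\le24M\lambda T+\E[Y].
\]
The jobs that are active at the first attempt of a suppressed job have a higher class than that job. They therefore remain active until it ends. So every attempt for a suppressed job occurs in a slot with $n(t)\ge D$, and the total work of these jobs is at most $\sum_tn(t)/D$. With~\eqref{eq:Y}, the expected work of all bad jobs is at most
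\[
\frac{48M^2T}{\lambda}+\frac{24M\lambda T}{D}\le240\,m^{-16}\,T .
\]

\noindent\textbf{Step 4: From work to size.} Let $\zeta=m^{-8}$. A job of source $i$ has work at most $\zeta s_i$ only if it has $L_i$ successes in its first $\lfloor\zeta s_i\rfloor$ attempts. By Markov's inequality, this has probability at most $\zeta$, independently of the release of the job. By~\eqref{eq:total}, such jobs have expected total size at most $\zeta T$. Every other job has size at most $1/\zeta$ times its work. The expected total size of the bad jobs is thus at most
\[
\zeta T+240\,m^{-16}\,T/\zeta=241\,m^{-8}\,T .
\]
This proves the lemma. \hfill$\square$

\end{document}
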